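# Sample-by-Sample Optimal PAC-Bayesian Bounds on Constrained $f$-Entropic Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new PAC-Bayesian bound is usually compared with a few earlier ones, which leaves open how much remains to be gained. We compare one explicit bound with all valid monotone bounds, on every sample. Let $K$ be the divergence term plus $\ln(1/\delta)$, and let $\Lambda=\sum_a\ln(em_a)$, where $m_1,\dots,m_n$ are the subgroup sizes. For every constrained $f$-entropic risk measure, our bound is below every such competitor, up to a negligible tolerance, once the competitor's complexity is increased by $O(\Lambda+\Lambda^{2/3}K^{1/3})$. For equal subgroup sizes, we prove that no bound achieves this with an overhead of smaller order. This holds for each measure of the family, including the ordinary expected loss. For arbitrary monotone risks the optimal overhead has one more term, $\sqrt{nK}$.

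## 1 INTRODUCTION

Let $D$ be an unknown distribution on $\mathcal X\times\mathcal Y$, let $\mathcal H$ be a set of predictors, and let $\ell$ be a loss with values in $[0,1]$. The quality of $h\in\mathcal H$ is usually summarized by its expected loss $L(h)$. This number can hide poor performance on part of the population. Given a partition $\mathcal A$ of the data into subgroups with expected losses $L_a(h)$, Atbir et al. (2026) therefore study
$$\mathcal R(h)=\sup_{\rho\in E}\ \mathbb E_{a\sim\rho}L_a(h),$$
where $E$ is an $f$-divergence ball with a cap on the density ratio. They prove PAC-Bayesian bounds on these *constrained $f$-entropic risk measures* and learn by minimizing the bounds.

In such a self-bounding algorithm, the choice of bound determines both the model and its guarantee. Their experiments use three bounds, and which is smallest depends on the risk level. This raises a basic question: *is there a best bound?* The comparison has to be made sample by sample, because the losses of a trained model are selected by the algorithm and need not look like a typical draw.

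For the 0–1 loss without subgroups, the answer is essentially yes. Samples are totally ordered by their number of errors, and one inverts the binomial tail (Langford, 2005). With real-valued losses or several subgroups, samples are only partially ordered. A bound can then improve on one sample at the expense of another.

In this paper, we determine how much can be gained in this way. The *price of domination* is the number of nats that must be added to the complexity term of all competing bounds before a single bound lies below all of them on every sample. Our main result (Theorems 1 and 2) is that, for every constrained $f$-entropic risk measure, this price has order
$$\Lambda+\Lambda^{2/3}K^{1/3}.$$
The upper bound holds for all sample sizes and all $K$. The lower bound holds for $n$ subgroups of a common large size $m$ and $K\le nm^{1-\gamma}$, for any fixed $\gamma>0$.

So there is no best bound, even for the expected loss. But once $K\gg\Lambda$, no monotone bound, present or future, saves a constant fraction of the complexity term on any sample.

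**Organization of the paper.** Section 2 gives notations and related work. Section 3 defines the price of domination, and Section 4 determines it. Section 5 draws the consequences for self-bounding algorithms. The longer proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 Additional Notations

Let $\mathcal A=\{1,\dots,n\}$. The learning set is $S=(S_a)_a$, where the $S_a$ are independent and $S_a$ consists of $m_a\ge1$ i.i.d. examples from subgroup $a$. If $S$ is drawn i.i.d. from $D$, we condition on the sizes $m_a$. We put $\Lambda=\sum_a\ln(em_a)\ge n$.

Let $\mu_a^h$ be the law of the loss of $h$ on subgroup $a$, and let $\hat\mu_a^h$ be its empirical law on $S_a$. Symbols without the index $a$ denote $n$-tuples. A tuple $\hat\mu$ of empirical laws is a *profile*. We identify it with the sorted losses $x_{a,1}\le\dots\le x_{a,m_a}$.

For a tuple $\nu$ of laws on $[0,1]$, $\bar\nu_a$ is the mean of $\nu_a$, and $\mathbb P_\nu$ is the law of the profile when the losses are drawn from $\nu$. We write $\nu\preceq\nu'$ if the distribution functions satisfy $F_{\nu_a}\ge F_{\nu'_a}$ for all $a$. For profiles, this means $x_{a,i}\le x'_{a,i}$ for all $a,i$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

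### 2.2 PAC-Bayes in a Nutshell

A prior $P$ on $\mathcal H$ is fixed in advance, and an algorithm maps $S$ to a posterior $Q_S\ll P$.

A **classical** bound controls an average over $h\sim Q$ in terms of $k=\mathrm{KL}(Q\|P)$. A **disintegrated** bound controls a single draw $h\sim Q_S$ in terms of $k=\ln^+\frac{dQ_S}{dP}(h)$, where $\ln^+=\max(0,\ln)$ (Blanchard and Fleuret, 2007; Catoni, 2007; Rivasplata et al., 2020).

Throughout, $\delta\in(0,1/8]$ is the failure probability, and
$$K=k+\ln(1/\delta).$$

### 2.3 Constrained $f$-Entropic Risk Measures in a Nutshell

Let $f$ be convex on $[0,\infty)$ and finite on $(0,\infty)$, with $f(1)=0$. Let $\beta>0$ and $\alpha\in(0,1]$. For a reference distribution $\pi$, set
$$E(\pi)=\Big\{\rho\ll\pi:\ \mathbb E_\pi f\big(\tfrac{d\rho}{d\pi}\big)\le\beta,\ \ \tfrac{d\rho}{d\pi}\le\tfrac1\alpha\Big\}.$$
The two regimes of Atbir et al. (2026) correspond to the following functionals.

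- **Subgroup level.** Here $\pi$ is a distribution on $\mathcal A$, and $\varrho(\nu)=\sup_{\rho\in E(\pi)}\sum_a\rho_a\bar\nu_a$.
- **Example level.** Here $n=1$, and $\varrho(\nu)=\sup_{\rho\in E(\mathrm{Unif}[0,1])}\int F_\nu^{-1}\,d\rho$. By Jensen's inequality, $\varrho(\mu^h)$ is the largest expected loss of $h$ under a distribution in $E(D)$.

Taking $f=0$ gives the CVaR. Taking $\alpha=1$ at the example level gives $L(h)$.

### 2.4 Related Work

Several PAC-Bayesian bounds go beyond the empirical mean. Mhammedi et al. (2020) treat the CVaR. Jang et al. (2023) bound the mean using the whole vector of losses, and recover the bound of Maurer (2004) by relaxation. Adams et al. (2024) control a loss distribution with finitely many values, at a cost roughly linear in their number. Foong et al. (2021) and Hellström and Guedj (2024) identify optimal bounds among those produced by the usual proof with a convex comparator. Our competitors may have any proof.

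The certificate we use is an empirical likelihood bound (Owen, 2001). The closest optimality result is that of Van Parys et al. (2021). For the expected loss, they show that this certificate is the least conservative one as $m\to\infty$ with $K/m$ fixed. That result is asymptotic and leaves an unspecified $o(K)$ term. Ours holds on each finite sample, covers all monotone risks, and gives the exact order of the correction.

Sample-wise comparison of confidence bounds goes back to Buehler (1957). Learned-Miller and Bissias (2026) prove that no uniformly best bound exists for the mean of a discrete distribution. Ming et al. (2026) establish pointwise comparisons between particular bounds for the mean. To our knowledge, the cost of dominating all monotone bounds had not been determined.

Our proofs use three known ideas.

- Likelihood ratios under an order constraint can be analyzed through the convex minorant of a random walk (Groeneboom and Pyke, 1983).
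- Boundary probabilities of order statistics are sums over lattice paths (Stanley and Pitman, 2002).
- An exponent $1/3$ arises when the cost of confining a walk (Mogul'skii, 1974) is balanced against an area penalty (Hryniv and Velenik, 2004).

## 3 THE PRICE OF DOMINATION

**Definition 1.** A *risk* is a map $\varrho$ from tuples of laws to $[0,1]$ that is nondecreasing for $\preceq$. We write $\mathcal R(h)=\varrho(\mu^h)$. The risk is *$\tau$-stable* if it changes by at most $\tau$ when each $\nu_a$ is moved by at most $(em_a)^{-2}$ in total variation.

Both functionals of Section 2.3 are risks. They are stable with $\tau=1/(\alpha e^2\min_am_a^2)$. At the example level, this follows from $\int|F_\nu^{-1}-F_{\nu'}^{-1}|\le\mathrm{TV}(\nu,\nu')$.

Other risks include quantiles, unconstrained $f$-entropic measures (Ahmadi-Javid, 2012) and the worst subgroup loss. With classes as subgroups and suitable losses, they also include one minus the AUC and, for known class proportions, one minus the F-score.

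**Definition 2.** Fix $\varrho$, $\delta$ and the sizes $m_a$. A *bound* is a map $B(\hat\mu,k)\in[0,\infty]$ that is nondecreasing in $k\ge0$. It is *valid* if, for every learning task, prior and algorithm, with probability at least $1-\delta$ over $S$ and $h\sim Q_S$,
$$\mathcal R(h)\le B\Big(\hat\mu^h,\ \ln^+\tfrac{dQ_S}{dP}(h)\Big).$$
It is *monotone* if it is nondecreasing in $\hat\mu$.

Monotonicity says that lowering a loss never worsens the guarantee. Some such condition is needed for a sample-wise comparison. A profile with $m$ distinct losses has probability at most $m!/m^m$ under any law. For $K\le m-\ln(em)$, a non-monotone bound may therefore report $0$ on it.

**Definition 3.** The *price of domination* $\Delta_\varrho(k,\theta)$ at tolerance $\theta\ge0$ is the infimum of the $\Delta\ge0$ with the following property. There is a valid bound $B_0$ such that, for every valid monotone bound $B$ and every profile $\hat\mu$,
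$$B_0(\hat\mu,k)\le B(\hat\mu,k+\Delta)+\theta .$$

The bound $B_0$ may be tailored to $\varrho$ and $k$, and need not be monotone. The price is governed by the probability of doing at least as well as a given profile,
$$V(\hat\mu,\nu)=\mathbb P_\nu\{\hat\nu:\hat\nu\preceq\hat\mu\}.$$

**Lemma 1.** *For any risk $\varrho$ and any $k\ge0$, the following hold.*

*(i) If $B$ is valid and a set $G$ of profiles has $\mathbb P_\nu(G)\ge4e^{-K}$, then $B(\hat\mu,k)\ge\varrho(\nu)$ for some $\hat\mu\in G$.*

*(ii) For any profile $\hat\mu$, some valid monotone bound $B$ satisfies $B(\hat\mu,k)=\sup\{\varrho(\nu):V(\hat\mu,\nu)>e^{-K}\}$.*

*Proof.* (i) We use the standard construction with independent hypotheses. Let $N=\lfloor e^k\rfloor\ge e^k/2$. On subgroup $a$, the input has $N$ independent coordinates with law $\nu_a$, and the label is $0$. Hypothesis $h_j$ returns coordinate $j$. The loss is the absolute error and the prior is uniform.

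The $N$ profiles are independent with law $\mathbb P_\nu$. One of them lies in $G$ with probability at least $1-e^{-2\delta}>\delta$. Let the algorithm return such a hypothesis when there is one. Its divergence term is $\ln N\le k$. If $B(\cdot,k)<\varrho(\nu)$ on $G$, then $B$ is not valid.

(ii) Let $B(\hat\nu,k')$ equal the supremum when $\hat\nu\preceq\hat\mu$ and $k'\le k$, and $+\infty$ otherwise. This bound is monotone. It can fail only if $V(\hat\mu,\mu^h)\le e^{-K}$, $\hat\mu^h\preceq\hat\mu$ and $\frac{dQ_S}{dP}(h)\le e^k$. Changing measure from $Q_S$ to $P$ bounds the probability of this event by $e^ke^{-K}=\delta$. ∎

Part (i) uses validity only for finite classes, uniform priors and Dirac posteriors. It therefore also applies to classical bounds evaluated at Dirac posteriors.

## 4 SAMPLE-BY-SAMPLE OPTIMAL PAC-BAYESIAN BOUNDS

### 4.1 One Bound Nearly Dominates All Others

Define
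$$I(\hat\mu\|\nu)=\sum_am_a\,\mathrm{KL}(\hat\mu_a\|\nu_a),\qquad U(\hat\mu,r)=\sup\{\varrho(\nu):I(\hat\mu\|\nu)\le r\}.$$
We treat two versions together.

- The **stable version** applies to $\tau$-stable risks. We set $\iota=0$ and $\epsilon_a=(em_a)^{-2}$.
- The **general version** applies to all risks. We set $\iota=1$, $\epsilon_a=0$ and $\tau=0$.

In both, let
$$\omega(K)=\Lambda+\Lambda^{2/3}K^{1/3}+\iota\sqrt{nK},\qquad r(K)=\min_{s\in\{4^{-j}:\,j\ge1\}}\frac{K+6\Lambda/\sqrt s+2\iota n/s}{1-s}.$$
Choose $s$ within a factor $4$ of $\min\{1/4,\max((\Lambda/K)^{2/3},\iota\sqrt{n/K})\}$. Since $n\le\Lambda$, this gives
$$r(K)\le K+C\omega(K),\qquad \omega(r(K))\le C\omega(K).\tag{1}$$
Our bound is
$$B_\star(\hat\mu,k)=U(\hat\mu,r(K))+\tau .$$

**Proposition 1.** *For any $D$, any prior $P$ and any loss in $[0,1]$, the following bounds hold, each simultaneously for all risks covered by the chosen version.*

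***Classical PAC-Bayes.*** *With probability at least $1-\delta$, for all $Q$, with $k=\mathrm{KL}(Q\|P)$,*
$$\mathbb E_{h\sim Q}\mathcal R(h)\le B_\star(Q,S):=\tau+\sup\Big\{\mathbb E_{h\sim Q}U(\hat\mu^h,t_h):\ t_h\ge0,\ \mathbb E_{h\sim Q}t_h\le r(K)\Big\}.$$
*Here all integrands are assumed measurable.*

***Disintegrated PAC-Bayes.*** *For any algorithm, with probability at least $1-\delta$ over $S$ and $h\sim Q_S$, we have $\mathcal R(h)\le B_\star\big(\hat\mu^h,\ln^+\frac{dQ_S}{dP}(h)\big)$.*

*Proof.* Deferred to Appendix A. ∎

The key to optimality is an inequality in the opposite direction. Every law that our bound regards as plausible produces a profile at least as good as the observed one with nearly the nominal probability.

**Lemma 2.** *For any profile $\hat\mu$ and any $\nu$ with $I(\hat\mu\|\nu)\le r$ and $\nu_a\ge\epsilon_a\hat\mu_a$ for all $a$, we have*
$$V(\hat\mu,\nu)\ge\exp\big(-r-C\omega(r)\big).$$

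*Proof.* (The complete proof is in Appendix B.) We bound $V$ from below by $e^{-r}$ times the expected weight of a random walk that stays nonnegative and pays an area penalty. We then confine the walk to a tube whose width balances this penalty against the cost of confinement. ∎

For the classical statement, let $\Pi_Q$ be the law of $\hat\mu^h$ under $h\sim Q$. A *monotone classical bound* is a map $B(\Pi,k)$ with two properties:

- It does not increase when $k$ is lowered or when mass of $\Pi$ is moved to smaller profiles.
- For every task and prior, with probability at least $1-\delta$, we have $\mathbb E_Q\mathcal R(h)\le B(\Pi_Q,\mathrm{KL}(Q\|P))$ for all finitely supported $Q$.

**Theorem 1.** *For any sizes $m_a$ and any risk covered by the chosen version, the following hold.*

***Classical PAC-Bayes.*** *For any monotone classical bound $B$, any sample $S$ and any finitely supported $Q$, with $k=\mathrm{KL}(Q\|P)<\infty$,*
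$$B_\star(Q,S)\le B\big(\Pi_Q,\ k+\ln\tfrac1\delta+C\omega(K)\big)+2\tau .$$

***Disintegrated PAC-Bayes.*** *For any valid monotone bound $B$, any profile $\hat\mu$ and any $k\ge0$,*
$$B_\star(\hat\mu,k)\le B\big(\hat\mu,\ k+C\omega(K)\big)+2\tau .$$
*In particular, $\Delta_\varrho(k,2\tau)\le C\omega(K)$.*

*Proof.* We begin with the disintegrated statement. Let $I(\hat\mu\|\nu)\le r(K)$, and put $\nu'_a=(1-\epsilon_a)\nu_a+\epsilon_a\hat\mu_a$. Then $I(\hat\mu\|\nu')\le r(K)$ by convexity, and $\varrho(\nu')\ge\varrho(\nu)-\tau$.

By Lemma 2 and (1), $V(\hat\mu,\nu')\ge4e^{-K-\Delta}$ with $\Delta=C\omega(K)$. Apply Lemma 1(i) at $k+\Delta$ to the set $G=\{\hat\nu:\hat\nu\preceq\hat\mu\}$. Since $B$ is monotone,
$$B(\hat\mu,k+\Delta)\ge\varrho(\nu')\ge\varrho(\nu)-\tau .$$
Take the supremum over $\nu$.

For the classical statement, let $Q$ have masses $q_j$ on hypotheses with profiles $\hat\mu^j$. Take $t_j\ge0$ with $\sum_jq_jt_j\le r(K)$, and $\nu^j$ with $I(\hat\mu^j\|\nu^j)\le t_j$. Form $\nu'^j$ as above and let $V_j=V(\hat\mu^j,\nu'^j)$.

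As in Lemma 1, build $N$ independent hypotheses with loss laws $\nu'^j$ for each $j$, and give each of them prior mass $q_j/N$. For large $N$, with probability above $1/2$, every type $j$ has at least $NV_j/2$ hypotheses whose profile is $\preceq\hat\mu^j$. Spread mass $q_j$ uniformly on these hypotheses.

The resulting posterior has average risk $\sum_jq_j\varrho(\nu'^j)$. Its profile law is obtained from $\Pi_Q$ by moving mass to smaller profiles. By Lemma 2, the concavity of $\omega$ and (1), its divergence is at most
$$\sum_jq_j\ln(2/V_j)\le K+C\omega(K).$$
The event just described meets the event on which $B$ holds. Hence $B(\Pi_Q,K+C\omega(K))\ge\sum_jq_j\varrho(\nu^j)-\tau$. Take suprema over the $\nu^j$ and the $t_j$. ∎

**Comparison with existing bounds.** The disintegrated statement covers Corollary 1 of Atbir et al. (2026). At Dirac posteriors, it also covers the bounds of Maurer (2004), Mhammedi et al. (2020) and Jang et al. (2023). For a non-monotone bound, such as an empirical Bernstein bound, it applies to the smallest monotone majorant.

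For one fixed risk, a radius smaller than $r(K)$ can be valid. For instance, the bound of Jang et al. is $U$ for the mean with radius $K+O(\ln m)$. Theorem 1 shows that their bound is nearly dominant as well. The next theorem shows that no change of radius, and no other construction, reduces the order of the overhead.

### 4.2 The Overhead Cannot Be Reduced

**Theorem 2.** *For any $f,\beta,\alpha$ as in Section 2.3 and any $\gamma\in(0,1)$, there are $c_0,m_0>0$ such that the following holds. Let $\varrho$ be the constrained $f$-entropic risk measure, either at the example level, or at the subgroup level with uniform $\pi$ and any $n$. If all $m_a=m\ge m_0$ and $K\le nm^{1-\gamma}$, then for every tolerance $\theta\in[1/(\alpha m^2),1/m]$,*
$$c_0\big(\Lambda+\Lambda^{2/3}K^{1/3}\big)\ \le\ \Delta_\varrho(k,\theta)\ \le\ C\big(\Lambda+\Lambda^{2/3}K^{1/3}\big).$$
*The lower bound holds for all $\theta\in[0,1/m]$.*

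*Proof.* (The complete proof is in Appendix C.) The upper bound is the stable version of Theorem 1. For the lower bound, the cap $1/\alpha$ makes $\varrho$ linear on laws concentrated near zero. We build such a law with many loss levels. On a sufficiently likely set of profiles, each level makes $V$ smaller by a constant factor, uniformly over all laws whose risk is at least as large. Lemma 1 concludes. ∎

In words, every valid bound loses on some sample to a monotone bound that has been charged $c_0(\Lambda+\Lambda^{2/3}K^{1/3})$ extra nats. For the ordinary expected loss, the price has order $\ln m+K^{1/3}\ln^{2/3}m$.

The last term of the general version is also necessary.

**Proposition 2.** *There is a risk $\varrho$ such that, if all $m_a=m$ and $Cn\le K\le nm^2$, then $\Delta_\varrho(k,0)\ge\frac14\sqrt{nK}$.*

*Proof.* Deferred to Appendix D. ∎

Note that $\sqrt{nK}\le C\Lambda$ when $K\le Cn$. In the range of Theorem 2, it follows that $\sup_\varrho\Delta_\varrho(k,0)$ has order $\Lambda+\Lambda^{2/3}K^{1/3}+\sqrt{nK}$.

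## 5 SELF-BOUNDING ALGORITHMS

Computing $B_\star$ is a finite-dimensional problem. For weights $w_{a,i}\ge0$ with $\sum_iw_{a,i}\le m_a$, let $\nu_a^w$ put mass $w_{a,i}/m_a$ at $x_{a,i}$ and the remaining mass at $1$. Then
$$U(\hat\mu,r)=\sup\Big\{\varrho(\nu^w):\ -\sum_{a,i}\ln w_{a,i}\le r\Big\}.\tag{2}$$
Indeed, $I(\hat\mu\|\nu^w)\le-\sum\ln w_{a,i}$ by concavity of the logarithm. Conversely, given $\nu$, share each atom equally among the losses equal to it, and move the remaining mass to $1$. This gives $\nu^w\succeq\nu$ with $-\sum\ln w_{a,i}=I(\hat\mu\|\nu)$.

Formula (2) shows that $B_\star$ is itself monotone. At the example level, the constraints defining $E(\pi)$ are jointly convex in $(\rho,\pi)$. So $\varrho$ is concave in $\nu$, and (2) is a convex program.

Now let $\mathcal H$ be countable and put $k_h=\ln(1/P(h))$. Suppose that $\hat h$ minimizes $B_\star(\hat\mu^h,k_h)$. On every sample, Theorem 1 gives
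$$B_\star(\hat\mu^{\hat h},k_{\hat h})\le\inf_h\ \inf_B\ B\big(\hat\mu^h,\ k_h+C\omega(k_h+\ln\tfrac1\delta)\big)+2\tau ,$$
where $B$ ranges over all valid monotone bounds. The learner thus competes with one that picks both its model and its bound after seeing the data.

For concave risks, the comparison can also be made at equal complexity.

**Corollary 1.** *For any concave $\tau$-stable risk, any valid monotone bound $B$, any profile $\hat\mu$ and any $K\ge C\Lambda$,*
$$U(\hat\mu,r(K))-\varrho(\hat\mu)\le\Big(1+C(\Lambda/K)^{2/3}\Big)\Big(B(\hat\mu,k)+\tau-\varrho(\hat\mu)\Big).$$

*Proof.* Let $r'=K-C'\omega(K)$, with $C'$ large enough that Lemma 2 at radius $r'$ gives $V\ge4e^{-K}$. For $K\ge C\Lambda$ we have $r'\ge K/2$. The proof of Theorem 1 then gives $U(\hat\mu,r')\le B(\hat\mu,k)+\tau$.

Let $I(\hat\mu\|\nu)\le r(K)$ and $p=r'/r(K)$. The mixture $p\nu+(1-p)\hat\mu$ has divergence at most $r'$ and risk at least $p\varrho(\nu)+(1-p)\varrho(\hat\mu)$. Finally, $1/p\le1+C(\Lambda/K)^{2/3}$ by (1). ∎

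## 6 CONCLUSION

We have determined, up to constant factors, how far a PAC-Bayesian bound must be from dominating all monotone bounds. The order is the same for every constrained $f$-entropic risk measure, in both regimes, and a single empirical likelihood bound attains it.

The result has limits. The overhead is of lower order only when $K\gg\Lambda$, and we have not optimized the constants or run experiments. The lower bound concerns the worst sample and equal subgroup sizes. The competitors see the loss profile and the divergence, and nothing else. Bounds that use the order of the examples, unlabeled data or the geometry of $\mathcal H$ are not covered. Our results show that a substantial improvement must use information of this kind or give up monotonicity.

### References

Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combinatorics, Probability and Computing*.

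Adams, R., Shawe-Taylor, J., and Guedj, B. (2024). Controlling multiple errors simultaneously with a PAC-Bayes bound. *NeurIPS*.

Ahmadi-Javid, A. (2012). Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*.

Atbir, H., Cherfaoui, F., Metzler, G., Morvant, E., and Viallard, P. (2026). PAC-Bayesian bounds on constrained $f$-entropic risk measures. *AISTATS*; arXiv:2510.11169.

Blanchard, G. and Fleuret, F. (2007). Occam's hammer. *COLT*.

Buehler, R. J. (1957). Confidence intervals for the product of two binomial parameters. *JASA*.

Catoni, O. (2007). PAC-Bayesian supervised classification: the thermodynamics of statistical learning. arXiv:0712.0248.

Foong, A., Bruinsma, W., Burt, D., and Turner, R. (2021). How tight can PAC-Bayes be in the small data regime? *NeurIPS*.

Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Annals of Probability*.

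Hellström, F. and Guedj, B. (2024). Comparing comparators in generalization bounds. *AISTATS*.

Hryniv, O. and Velenik, Y. (2004). Universality of critical behaviour in a class of recurrent random walks. *Probability Theory and Related Fields*.

Jang, K., Jun, K.-S., Kuzborskij, I., and Orabona, F. (2023). Tighter PAC-Bayes bounds through coin-betting. *COLT*.

Langford, J. (2005). Tutorial on practical prediction theory for classification. *JMLR*.

Learned-Miller, E. and Bissias, G. (2026). On the admissibility of bounds on the mean of discrete, scalar probability distributions from an i.i.d. sample. arXiv:2502.17223.

Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

Mhammedi, Z., Guedj, B., and Williamson, R. C. (2020). PAC-Bayesian bound for the conditional value at risk. *NeurIPS*.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

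Mogul'skii, A. A. (1974). Small deviations in a space of trajectories. *Theory of Probability and Its Applications*.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall.

Rivasplata, O., Kuzborskij, I., Szepesvári, C., and Shawe-Taylor, J. (2020). PAC-Bayes analysis beyond the usual bounds. *NeurIPS*.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the AMS*.

Stanley, R. P. and Pitman, J. (2002). A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. *Discrete & Computational Geometry*.

Van Parys, B., Mohajerin Esfahani, P., and Kuhn, D. (2021). From data to decisions: Distributionally robust optimization is optimal. *Management Science*.

---

# Supplementary Materials

Appendices A and B first treat a single subgroup. There we drop the index $a$ and write $L=\ln(em)$, so that $\epsilon\in\{0,e^{-2L}\}$. We also use $\phi(w)=w-1-\ln w$ and the inequalities
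$$\ln w\le\sqrt{2\phi(w)},\qquad-\ln w\le\sqrt{2\phi(w)}+\phi(w).\tag{3}$$
They follow from $e^y-1-y\ge y^2/2$ and $e^{-y}-1+y\ge y^2/(2+y)$ for $y\ge0$.

## A PROOF OF PROPOSITION 1

We use the following form of Spitzer's lemma.

**Fact** (Spitzer, 1956; Abramson and Pitman, 2011). *Let $(\Gamma_i)_{0\le i\le m}$ be a random walk whose i.i.d. steps have a density. Consider the unordered collection of pairs (length, increment) of the linear pieces of its greatest convex minorant. The lengths are distributed as the cycle lengths of a uniform permutation of $m$ elements. Given the lengths, the increments are independent, and one of length $l$ is distributed as $\Gamma_l$.*

For sorted losses $x_1\le\dots\le x_m$ drawn from $\mu$, define
$$T=\min\Big\{-\sum_i\ln\big((1-\epsilon)w_i+\epsilon\big):\ w\ge0,\ \ w_1+\dots+w_i\le mF_\mu(x_i)\text{ for all }i\Big\}.$$
The minimum is attained, and $T\ge0$ by Jensen's inequality.

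**Lemma 3.** *For any $\mu$ and any $s\in(0,1)$, we have $\ln\mathbb E\,e^{(1-s)T}\le5L/\sqrt s+2\iota/s$.*

*Proof.* Let $\Gamma_i$ be the partial sums of standard exponential variables. We can take $x_i=F_\mu^{-1}(\Gamma_i/\Gamma_{m+1})$, so that $F_\mu(x_i)\ge\Gamma_i/\Gamma_{m+1}$. The variable $G=\Gamma_{m+1}/m$ is independent of the $x_i$, and $\mathbb P(G\ge1)\ge1/2$.

Let $W_1,\dots,W_m$ be the successive slopes of the greatest convex minorant of $(\Gamma_i)_{0\le i\le m}$. The weights $w_i=W_i/G$ are feasible. On $\{G\ge1\}$ we have $(1-\epsilon)w_i+\epsilon\ge(1-\epsilon)(W_i+\epsilon)/G$. Also,
$$m\ln G\le\Gamma_{m+1}-m=(\Gamma_{m+1}-\Gamma_m)+\sum_i(W_i-1).$$
Therefore, on $\{G\ge1\}$,
$$T\le(\Gamma_{m+1}-\Gamma_m)-m\ln(1-\epsilon)+\sum_i\phi(W_i+\epsilon).$$

Put $c_l=e^{-l\epsilon}\,\mathbb E\exp\big((1-s)\,l\,\phi(\Gamma_l/l+\epsilon)\big)$. A uniform permutation has $a_l$ cycles of length $l$, for all $l$, with probability $\prod_l1/(l^{a_l}a_l!)$ whenever $\sum_lla_l=m$. Using the Fact, and then dropping this constraint, we get
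$$\mathbb E\,e^{(1-s)T}\le\frac2s\,(1-\epsilon)^{-m}e^{m\epsilon}\exp\Big(\sum_{l\le m}\frac{c_l}l\Big).\tag{4}$$

By Stirling's formula, the density of $\Gamma_l/l$ is at most $\sqrt{l/2\pi}\,e^{-l\phi(w)}/w$. Moreover,
$$e^{l\phi(w+\epsilon)-l\phi(w)}=e^{l\epsilon}\Big(\frac w{w+\epsilon}\Big)^l\le e^{l\epsilon}\frac w{w+\epsilon}.$$
Substituting $e^y=w+\epsilon$ gives
$$c_l\le\sqrt{\frac l{2\pi}}\int_{\ln\epsilon}^\infty e^{-sl\phi(e^y)}\,dy .$$
By (3), the set $\{y\ge\ln\epsilon:\phi(e^y)\le q\}$ has length at most $2\sqrt{2q}+\min(q,\ln\frac1\epsilon)$. Integrating this against $sl\,e^{-slq}\,dq$ yields
$$c_l\le\frac1{\sqrt s}+\sqrt{\frac l{2\pi}}\,\min\Big(\frac1{sl},\ \ln\frac1\epsilon\Big).$$

The first term contributes at most $L/\sqrt s$ to $\sum_{l\le m}c_l/l$. If $\epsilon=0$, the second contributes at most $\zeta(3/2)/(s\sqrt{2\pi})\le2/s$. If $\epsilon=e^{-2L}$, comparison with an integral bounds its contribution by $4\sqrt{L/(\pi s)}\le2.26L/\sqrt s$.

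Finally, the logarithm of the prefactor in (4) is at most $\ln2+0.74/\sqrt s+0.3\le1.74L/\sqrt s$. Adding these terms proves the lemma. ∎

We can now prove Proposition 1. Let $T_h$ be the sum over the subgroups of the variables $T$ associated with $h$. Let $w$ collect the minimizers.

The constraints on $w$ give $\nu^w\succeq\mu^h$, with $\nu^w$ as in Section 5. The tuple $\nu_a=(1-\epsilon_a)\nu_a^w+\epsilon_a\hat\mu_a^h$ satisfies $I(\hat\mu^h\|\nu)\le T_h$, by concavity of the logarithm. Hence, for every risk covered by the chosen version,
$$\mathcal R(h)\le\varrho(\nu^w)\le\varrho(\nu)+\tau\le U(\hat\mu^h,T_h)+\tau.\tag{5}$$

Let $s_j=4^{-j}$ and
$$e_h=\sum_{j\ge1}2^{-j}\exp\Big((1-s_j)T_h-\frac{5\Lambda}{\sqrt{s_j}}-\frac{2\iota n}{s_j}\Big).$$
By Lemma 3 and the independence of the subgroups, $\mathbb E_Se_h\le1$ for every $h$. Note also that $\ln2^j\le\Lambda/\sqrt{s_j}$.

**Classical bound.** With probability at least $1-\delta$, we have $\mathbb E_{h\sim P}e_h\le1/\delta$. Apply the Donsker–Varadhan inequality to each term of the sum. This gives $\mathbb E_QT_h\le r(K)$ for all $Q$.

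**Disintegrated bound.** Under $S$ and $h\sim Q_S$, the variable $e_h/\frac{dQ_S}{dP}(h)$ has expectation at most $1$. With probability at least $1-\delta$, we thus have $e_h\le e^K$, and so $T_h\le r(K)$.

In both cases (5) concludes. Neither event depends on $\varrho$. ∎

## B PROOF OF LEMMA 2

We first prove a small-deviation estimate for a tube of varying width.

**Lemma 4.** *Let $Y_0=0$ and $Y_i=\sum_{j\le i}(N_j-1)$, where the $N_j$ are independent Poisson variables with mean $1$. Let $b_0,\dots,b_m\ge1$ satisfy $b_0=b_m=1$ and $|b_i^2-b_{i-1}^2|\le1$. Then*
$$\mathbb P\big(0\le Y_i\le b_i-1\text{ for all }i\le m\big)\ge\exp\Big(-C\sum_ib_i^{-2}\Big).$$

*Proof.* Let $H(b)=\{\lfloor b/3\rfloor,\dots,\lfloor b/2\rfloor\}$, which is contained in $[0,b-1]$. We cut time into stages and require $Y_i\in H(b_i)$ whenever a stage starts or ends. Fix a large absolute constant $b_*\ge30$, and consider a stage starting at time $i$.

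If $b_i<b_*$, the stage is a single step. Since $|b_{i+1}-b_i|\le1/2$, each endpoint of $H$ moves by at most $1$. Some step in $\{-1,0,1\}$ therefore leads into $H(b_{i+1})$. That step has probability at least $1/(2e)$.

If $b=b_i\ge b_*$, the stage has $\lfloor b^2/4\rfloor$ steps. It ends by time $m$, because $b^2\le1+m-i$. During the stage, all $b_j$ lie in $[0.86b,1.12b]$. The walk starts in $[0.3b,0.5b]$. It suffices that it stays in $[0,0.8b]$ and ends in $[0.38b,0.43b]$. By Donsker's theorem, this has probability at least $c$, uniformly in the starting point, once $b_*$ is large.

Every stage thus succeeds with conditional probability at least $c$. Every stage also contributes at least a positive absolute constant to $\sum_ib_i^{-2}$. This bounds the number of stages and proves the lemma. ∎

We now prove Lemma 2. Consider one subgroup, and let $t=m\,\mathrm{KL}(\hat\mu\|\nu)$.

**Step 1: a sum over paths.** Let $w_i$ be $m\,\nu\{x_i\}$ divided by the multiplicity of $x_i$. Let $W_1\le\dots\le W_m$ be the increasing rearrangement of the $w_i$. Then
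$$-\sum_i\ln W_i=t,\qquad\sum_i\phi(W_i)\le t,\qquad W_i\ge\epsilon,\qquad W_1+\dots+W_i\le mF_\nu(x_i).$$

Place consecutive intervals of lengths $W_1/m,\dots,W_m/m$ in $[0,1]$, starting at $0$. Generate a sample from $\nu$ by applying $F_\nu^{-1}$ to $m$ uniform variables. Let $N_i$ be the number of these variables in interval $i$, and let $Y_i=\sum_{j\le i}(N_j-1)$. If all $Y_i\ge0$, then the $i$-th smallest loss is at most $x_i$ for every $i$.

A given vector $(N_i)$ with $Y_m=0$ has probability
$$m!\prod_i\frac{(W_i/m)^{N_i}}{N_i!}\ \ge\ \Big(\prod_i\frac{e^{-1}}{N_i!}\Big)\exp\Big(-t-\sum_{i<m}Y_i\ln\frac{W_{i+1}}{W_i}\Big).$$
Here we used $m!\ge(m/e)^m$ and summation by parts. The product in parentheses is the probability of the same path for the walk of Lemma 4.

Sum over the paths with $0\le Y_i\le b_i-1$. The logarithms $\ln(W_{i+1}/W_i)$ are nonnegative, so we may replace $Y_i$ by $b_i-1$ in the exponent. A second summation by parts and Lemma 4 give
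$$-\ln V\le t+\sum_i|b_i-b_{i-1}|\,|\ln W_i|+C\sum_ib_i^{-2}.\tag{6}$$

**Step 2: the tube.** Let $\eta=\frac12\min\{1,(L/t)^{1/3}\}$. Let $\kappa=t^{-1/2}$ in the general version and $\kappa=\infty$ in the stable version. Put
$$b_i=\psi(\min(i,m-i)),\qquad\psi(j)=\min\{\sqrt{1+\eta j},\ 1+\kappa j\},\qquad\psi(0)=1 .$$
The function $\psi$ is concave, so $\psi(j)-\psi(j-1)\le(\psi(j)-1)/j$. It follows that $|b_i^2-b_{i-1}^2|\le2\eta\le1$, and Lemma 4 applies. With $j_i=\min(i,m+1-i)$, we also get
$$|b_i-b_{i-1}|\le\min\{\kappa,\sqrt{\eta/j_i}\},\qquad\sum_ib_i^{-2}\le C\Big(\frac L\eta+\frac1\kappa\Big).$$

**Step 3: the area penalty.** Write $\phi_i=\phi(W_i)$. By (3) and $W_i\ge\epsilon$,
$$|\ln W_i|\le\sqrt{2\phi_i}+\min\big(\phi_i,\ln\tfrac1\epsilon\big).$$
Since $\sum_i1/j_i\le2L$, the Cauchy–Schwarz inequality bounds the contribution of the first term to (6) by $2\sqrt{\eta Lt}$.

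In the general version, the second term contributes at most $\kappa t=\sqrt t$. In the stable version, we split the sum at $j_i=t/L$ and obtain
$$\sqrt\eta\sum_i\frac{\min(\phi_i,2L)}{\sqrt{j_i}}\le\sqrt\eta\,\big(8\sqrt{Lt}+\sqrt{Lt}\big).$$
With our choice of $\eta$, inequality (6) becomes
$$-\ln V\le t+C\big(L+L^{2/3}t^{1/3}+\iota\sqrt t\big).$$

**Step 4: several subgroups.** The quantity $V$ is a product over the subgroups, and $\sum_at_a\le r$. Hölder's inequality gives $\sum_aL_a^{2/3}t_a^{1/3}\le\Lambda^{2/3}r^{1/3}$ and $\sum_a\sqrt{t_a}\le\sqrt{nr}$. This proves Lemma 2. ∎

## C PROOF OF THEOREM 2

The upper bound follows from Theorem 1, since $2\tau\le1/(\alpha m^2)$. We prove the lower bound. In this appendix, all constants, including those implicit in $\asymp$, may depend on $(f,\beta,\alpha,\gamma)$. We take $m$ large in terms of these parameters, and write $\omega(K)=\Lambda+\Lambda^{2/3}K^{1/3}$.

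We construct a tuple $\mu$ and a set $G$ of profiles such that $\mathbb P_\mu(G)\ge4e^{-K}$ and
$$V(\hat\mu,\nu)\le e^{-K-c_0\omega(K)}\quad\text{whenever }\hat\mu\in G\text{ and }\varrho(\nu)>\varrho(\mu)-\tfrac2m.\tag{7}$$
This suffices. For any valid $B_0$, Lemma 1(i) gives $\hat\mu\in G$ with $B_0(\hat\mu,k)\ge\varrho(\mu)$. By Lemma 1(ii) and (7), some valid monotone $B$ has $B(\hat\mu,k+c_0\omega(K))\le\varrho(\mu)-2/m$.

### C.1 Reduction to the Mean

Consider a density equal to $1/\alpha$ on a set of mass $p$ and constant elsewhere. Its $f$-divergence tends to $0$ with $p$. So there is $p_0\in(0,\alpha/2)$ such that it satisfies both constraints for all $p\le p_0$.

Let $n_0=\max(1,\lfloor p_0n\rfloor)\ge p_0n/2$, and call the subgroups $a\le n_0$ *active*. We claim that, for some $\lambda\ge1/n$,
$$\varrho(\nu)\le\lambda\sum_a\bar\nu_a\quad\text{for all }\nu,\tag{8}$$
with equality if the inactive $\nu_a$ equal $\delta_0$ and the active ones have mass at least $1-p_0$ at $0$.

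At the example level, take $\lambda=1/\alpha$ and use the density above. At the subgroup level, take $\lambda=\sup_{\rho\in E(\pi)}\rho_1$. Then (8) holds by symmetry. Equality is immediate if $n_0=1$. If $n_0>1$, the density above gives every active subgroup the largest possible weight, $\lambda=1/(\alpha n)$.

### C.2 The Hard Law

Let $u,\eta\in(0,1]$ with $\eta^3\ge m^{3\gamma/4-1}$. Put $v_0=0$ and, for $1\le j\le J=\lceil\gamma\ln m/(4\eta)\rceil$,
$$q_j=\eta\,m^{-\gamma/4}e^{-\eta j},\qquad v_j=v_{j-1}+\frac u{\sqrt{mq_j}} .$$
Then $\sum_jq_j\le m^{-\gamma/4}\le p_0$, and $mq_j\ge\eta m^{1-\gamma/2}/e\ge m^{1/3}$. Moreover,
$$v_j\sqrt{mq_j}=u\sum_{l=0}^{j-1}e^{-\eta l/2}.$$
This is at most $3u/\eta$ for all $j$, and at least $u/(2\eta)$ for $j\ge1/\eta$. In particular, $v_J^2\le9e\,m^{-\gamma/4}\le1/4$.

Let $\mu_\circ$ put mass $q_j$ at $v_j$ and the remaining mass at $0$. Set $\mu_a=\mu_\circ$ on the active subgroups and $\mu_a=\delta_0$ on the others. Equality holds in (8) for $\mu$. The estimates above give
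$$n_0J\asymp\frac\Lambda\eta,\qquad\sigma^2:=n_0m\operatorname{Var}(\mu_\circ)\asymp\frac{u^2\Lambda}{\eta^3}.\tag{9}$$

Let $g(x)=1+\bar\mu_\circ-x$. This function is positive on $[0,1]$ and lies in $[1/2,3/2]$ on $[0,v_J]$. The measure $g\mu_\circ$ is a probability measure. For a profile in the support of $\mathbb P_\mu$, define
$$Z(\hat\mu)=\sum_{a\le n_0}\sum_i\ln g(x_{a,i}).$$

Call an active subgroup *regular* if at least half of its losses are $0$ and each $v_j$, $j\ge1$, appears at least $mq_j/4$ times. Call a profile in the support of $\mathbb P_\mu$ regular if at least half of the active subgroups are regular.

Under either $\mu_\circ$ or $g\mu_\circ$, Chernoff's bound shows that a subgroup is irregular with probability at most $m^{-2}/4$. A profile is therefore irregular with probability at most $2^{n_0}(m^{-2}/4)^{n_0/2}=m^{-n_0}$.

**Lemma 5.** *If $\hat\mu$ is regular and $\varrho(\nu)>\varrho(\mu)-2/m$, then*
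$$V(\hat\mu,\nu)\le\exp\big(2n-Z(\hat\mu)-c_1u\Lambda/\eta\big).$$

*Proof.* An inactive subgroup contributes a factor $\nu_a\{0\}^m\le e^{-m\bar\nu_a}$ to $V$.

Consider an active subgroup, with observed losses $x_i$. Let $N_j$ be the number of $x_i$ above $v_{j-1}$. Let $M_j$ be the same number for a fresh sample $X_1,\dots,X_m$. Put $N_{J+1}=M_{J+1}=0$ and $d_j=\ln(g(v_{j-1})/g(v_j))$.

Suppose that the fresh sample is $\preceq\hat\mu_a$. Then $M_j\le N_j$ for all $j$. Rounding each $X_i$ up to the nearest level gives
$$\sum_i\ln g(X_i)\ge\sum_i\ln g(x_i)+\sum_jd_j(N_j-M_j).$$
Change measure from $\nu_a$ to the probability measure proportional to $g\nu_a$. The normalizing constant is $1+\bar\mu_\circ-\bar\nu_a$. The subgroup therefore contributes at most
$$e^{m(\bar\mu_\circ-\bar\nu_a)}\ \prod_ig(x_i)^{-1}\ \ \mathbb E\prod_{j=1}^Je^{-d_j(N_j-M_j)}\mathbf 1\{M_j\le N_j\},\tag{10}$$
where the expectation is under the new measure. This expectation is at most $1$.

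We show that it is at most $e^{-uJ/30}$ for a regular subgroup, whatever the sampling law. Let $z_j=N_j-N_{j+1}\ge mq_j/4\ge16$. Condition on $M_{j+1},\dots,M_J$, with $M_{j+1}\le N_{j+1}$. Then $M_j-M_{j+1}$ is binomial with $M=m-M_{j+1}$ trials.

The event $0\le N_j-M_j<\sqrt{z_j}/4$ confines this binomial variable to at most $\sqrt{z_j}/2$ values $y$. Each of them satisfies $z_j/2\le y\le M/2$, because $N_j\le m/2$. By Stirling's formula, for any success probability, each has probability at most
$$\sqrt{\frac M{2\pi y(M-y)}}\le\frac1{\sqrt{z_j}} .$$
So the event has conditional probability at most $1/2$.

Also, $d_j\ge\frac23(v_j-v_{j-1})$, so $d_j\sqrt{z_j}\ge u/3$. The $j$-th factor in (10) thus has conditional expectation at most
$$\tfrac12\big(1+e^{-u/12}\big)\le e^{-u/30}.$$
Integrating successively over $M_1,M_2,\dots,M_J$ proves the claim.

Now multiply over all subgroups. By (8) and the equality for $\mu$,
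$$m\sum_a(\bar\mu_a-\bar\nu_a)\le2/\lambda\le2n .$$
At least $n_0/2$ subgroups are regular, and $n_0J\asymp\Lambda/\eta$ by (9). This proves the lemma. ∎

### C.3 Proof of (7)

We use $n\le\Lambda/\ln m$ in both cases below.

**Small complexity.** Take $\eta=1$. On the support of $\mu_\circ$, we have $1/g\le1-(g-1)+2(g-1)^2$. Hence $\mathbb E_\mu e^{-Z}\le e^{2\sigma^2}$.

Let $G$ be the set of regular profiles with $Z\ge-2\sigma^2-2$. By Markov's inequality,
$$\mathbb P_\mu(G)\ge1-e^{-2}-1/m\ge1/2\ge4e^{-K}.$$
By (9), we can fix a small constant $u$ such that $2\sigma^2\le c_1u\Lambda/2$. Lemma 5 then gives $V\le e^{-2c_2\Lambda}$ on $G$, for some $c_2\in(0,1]$.

If $K\le c_2\Lambda$, this is at most $e^{-K-c_2\Lambda}$, and $\omega(K)\le2\Lambda$. So (7) holds.

**Large complexity.** Let $K>c_2\Lambda$, and take $\eta=c_3(\Lambda/K)^{1/3}$ with $c_3\le c_2^{1/3}$ to be fixed. Then $\eta\le1$. Also $\eta^3\ge c_3^3m^{\gamma-1}\ge m^{3\gamma/4-1}$, as required.

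Let $\tilde{\mathbb P}$ be the law of the profile when the active losses are drawn from $g\mu_\circ$. Then $d\tilde{\mathbb P}/d\mathbb P_\mu=e^Z$. Since $g\in[1/2,3/2]$ on the support, the mean and the variance of $Z$ under $\tilde{\mathbb P}$ are both of order
$$\sigma^2\asymp u^2K/c_3^3,$$
with constants that do not depend on $c_3$.

Fix $c_3$ so small that the mean exceeds $K$ at $u=1$. The mean is continuous in $u$ and tends to $0$ with $u$. Some $u\ge c$ therefore makes it equal to $K$, and the variance is then of order $K$.

Let $G$ be the set of regular profiles with $K-2\ln K\le Z\le K-\ln K$. The summands of $Z$ are i.i.d. and bounded by $1$, so the Berry–Esseen theorem gives
$$\tilde{\mathbb P}(G)\ge\frac{c\ln K-C}{\sqrt K}-m^{-n_0}\ge\frac1{\sqrt K}.$$
The last step uses that $K\ge c_2\ln m$ is large and that $K\le nm\le m^{2n_0}$. It follows that
$$\mathbb P_\mu(G)\ge e^{-K+\ln K}\,\tilde{\mathbb P}(G)\ge4e^{-K}.$$

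On $G$, Lemma 5 gives
$$V\le\exp\big(-K+2n+2\ln K-c\Lambda^{2/3}K^{1/3}\big).$$
For large $m$, both $n$ and $\ln K$ are negligible compared with $\Lambda^{2/3}K^{1/3}$. In this case we also have $\omega(K)\le C\Lambda^{2/3}K^{1/3}$. So (7) holds, and Theorem 2 is proved. ∎

## D PROOF OF PROPOSITION 2

Let $\mu_a$ be uniform on $[0,1]$ for all $a$. Set $\varrho(\nu)=1$ if $\nu\succeq\mu$, and $\varrho(\nu)=0$ otherwise. This is a risk.

Put $t=K/n+\frac14\sqrt{K/n}$ and $J=\lfloor\sqrt t/10\rfloor\le m/2$. Let $G$ be the set of profiles such that $\prod_{i\le J}(mx_{a,i})\le e^{-t}$ in every subgroup.

Let $\hat\mu\in G$ and $\nu\succeq\mu$. A union bound over the indices of the $J$ smallest losses gives
$$V(\hat\mu,\nu)\le\prod_a\Big(m^J\prod_{i\le J}F_{\nu_a}(x_{a,i})\Big)\le e^{-nt}.$$
By Lemma 1(ii), for each $\hat\mu\in G$ some valid monotone bound vanishes at $(\hat\mu,\ k+\frac14\sqrt{nK})$.

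Under $\mu_a$, exactly $J$ losses fall in $[0,1/m]$ with probability at least $2^{-J}/(e\,J!)$. Given this event, $-\sum_{i\le J}\ln(mx_{a,i})$ is a sum of $J$ standard exponential variables. It exceeds $t$ with probability at least $e^{-t}t^{J-1}/(J-1)!$.

Each subgroup therefore satisfies the condition defining $G$ with probability at least
$$\frac{e^{-t}}{e\,t}\Big(\frac t{2J^2}\Big)^J\ge\frac{e^{-t}\,50^J}{e\,t}\ge4e^{-t+\sqrt t/4}\ge4e^{-K/n},$$
provided that $K/n$ exceeds an absolute constant. Hence $\mathbb P_\mu(G)\ge4e^{-K}$. By Lemma 1(i), every valid bound is at least $1$ at $(\hat\mu,k)$ for some $\hat\mu\in G$. Thus $\Delta_\varrho(k,0)\ge\frac14\sqrt{nK}$. ∎
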